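# The Price of Affine Posteriors under a Learnable Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much of the variational lower bound is lost by keeping the approximate posterior affine autoregressive, once the prior is free to be learned. For a variational autoencoder of rate $R$ and a posterior with $T$ conditionally Gaussian steps, the worst-case loss is $\log(1+R/T)$ nats, up to an absolute additive constant. First, we attain this for every positive decoder satisfying mild integrability conditions, using a Gaussian mixture prior and one affine inverse autoregressive layer on $\mathbf R^T$. Second, we prove a matching lower bound that allows any prior, any latent dimension and full input-dependent covariances. In the worst case, each doubling of the number of autoregressive steps is thus worth one bit, up to a bounded total error, until that number reaches the rate.

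## 1. Introduction

A variational autoencoder (VAE; Kingma & Welling, 2014) with prior $p(z)$, decoder $p(x|z)$ and approximate posterior $q(z|x)$ is fitted to a data distribution $p_{\mathcal D}$ by maximizing

$$\mathcal L=\mathbf E_{p_{\mathcal D}(x)q(z|x)}\left[\log\frac{p(x|z)\,p(z)}{q(z|x)}\right].$$

Huang et al. (2017) examine two ways to raise this bound. One is to learn the prior, whose optimum is the marginal $q(z)$. They argue that doing so also makes the true posterior easier to fit. The other is to use an inverse autoregressive flow (IAF; Kingma et al., 2016) as the posterior. They prove that general autoregressive maps are universal, and observe that the affine maps used in practice are limited. Together these observations raise a question: *when the prior is free, how many nats does the affine restriction still cost?*

To make this precise, take a *reference* VAE with latent variable $y$, prior $\pi$, decoder densities $k_y(x)>0$ and an unrestricted posterior $r(y|x)$. Its rate and its bound are

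$$R=\mathbf E_{p_{\mathcal D}}\,\mathrm{KL}(r(\cdot|x)\,\|\,\pi),\qquad \mathcal L_{\rm ref}=\mathbf E_{p_{\mathcal D}\,r}[\log k_y(x)]-R .$$

We assume that both are finite, and that $\log\int k_y(x)\pi(dy)$ and each $\log k_y(x)$ are $p_{\mathcal D}$-integrable. Spaces are standard Borel and logarithms are natural.

Call a posterior on $z=(z_1,\dots,z_T)$ **$T$-step Gaussian** if

$$q(z_t|x,z_{<t})=\mathcal N\big(z_t;\ \mu_t(x,z_{<t}),\ \Sigma_t(x,z_{<t})\big),\qquad \Sigma_t\succ0,$$

where the blocks $z_t$ have any finite dimensions. This class includes:

- factorial and full-covariance Gaussians ($T=1$);
- one affine coupling layer on a factorial Gaussian ($T=2$);
- top-down hierarchical posteriors with $T$ Gaussian groups;
- any stack of affine IAF layers on $\mathbf R^d$ that share a variable order ($T=d$).

Let $\mathcal L_T$ be the supremum of $\mathcal L$ over $T$-step Gaussian posteriors, all priors, and all decoders $p(x|z)=k_{f(z)}(x)$. As in a universal approximation analysis, $\mu_t$, $\Sigma_t$ and $f$ are arbitrary measurable functions. Only the family of output distributions is retained, since otherwise $p(x|z)=p_{\mathcal D}(x)$ would make the question empty. Let $\mathrm{Gap}(R,T)$ be the supremum of $\mathcal L_{\rm ref}-\mathcal L_T$ over all data distributions and all references of rate at most $R$.

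Two lines of work bear on this quantity. The first concerns inference. Cremer et al. (2018) observe that decoders adapt to a simple posterior, and Dai & Wipf (2019) prove that the gap can vanish as the decoder noise vanishes. Shekhovtsov et al. (2022) characterize tight VAEs with exponential family encoders and decoders, a setting that excludes autoregressive and hierarchical posteriors. Child (2021) shows that sufficiently deep hierarchies contain autoregressive models. These results do not determine the optimal loss at a given depth.

The second concerns channel simulation. A Gaussian with tiny variance acts as a quantizer, so the strong functional representation lemma (Li & El Gamal, 2018, following Harsha et al., 2010) gives $\mathrm{Gap}(R,T)\le\log(1+R)+O(1)$. The logarithm in that lemma is necessary (Braverman & Garg, 2014), and Li (2026) has found its optimal constant term. Those converses, however, concern encoders that are deterministic given shared randomness. A VAE is credited for the entropy of its posterior, and this credit can remove logarithmic overheads, as in the bits-back scheme of Flamich & Hill (2026). What remains to be understood is how much *Gaussian* noise can remove.

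We make two contributions. We show that $T$ Gaussian steps remove $\log T$ nats of the overhead (Section 2), and that in the worst case they remove no more (Section 3). Throughout, $C$ denotes absolute constants.

**Theorem.** *For all $R\ge0$ and integers $T\ge1$,*

$$\log(1+R/T)-C\ \le\ \mathrm{Gap}(R,T)\ \le\ \log(4+R/T)+4 .$$

Section 4 shows that the shared variable order is essential to the lower bound.

## 2. Mixture Prior and Optimal Stopping

A quantizer must commit to a codeword at once. An autoregressive posterior can instead emit pure noise, and wait until this noise has made a suitable codeword probable under the prior. We show that $T$ chances to commit improve that probability by a factor of order $T$. The Poisson codebook with power-law weights is adapted from Li & El Gamal (2018), and the decreasing threshold is a classical device in optimal stopping (Moser, 1956).

**Lemma 1. Value of waiting.** *Let $A_1<A_2<\cdots$ be a unit-rate Poisson process with i.i.d. marks $(b_j,g_{j1},\dots,g_{j,T-1})$. Suppose that the coordinates of a mark are independent and positive, with mean one, and that $\mathbf E\sqrt{g_{jt}}\le1/4$. Put*

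$$V_t=\sup_j\ b_j\,g_{j1}\cdots g_{jt}/A_j,\qquad 0\le t<T .$$

*Let $\tau$ be the first $t$ with $V_t\ge T-t$, or $T-1$ if there is none. Then each $1/V_t$ is standard exponential, and $\mathbf E\log V_\tau\ge\log T-5/2$.*

*Proof.* For a nonnegative function $a$ of the mark, the number of $j$ with $A_j\le a_j$ is Poisson with mean $\mathbf Ea$. This gives the law of $V_t$.

For a generic mark write $G_t=g_1\cdots g_t$, and let $c_t=1/(T-t)$. Nonnegative numbers satisfy $\max_ta_t\ge\sum_ta_t-\sum_{t<t'}\sqrt{a_ta_{t'}}$. Also $\mathbf E\sqrt{G_tG_{t'}}\le4^{-(t'-t)}$ and $\sqrt{c_tc_{t'}}\le(c_t+c_{t'})/2$. Hence, for $n<T$,

$$\mathbf E\Big[b\max_{t\le n}c_tG_t\Big]\ge\frac23\sum_{t\le n}c_t .$$

If some $j$ has $A_j\le b_j\max_{t\le n}c_tG_{jt}$, then a threshold is reached by time $n$, so $V_\tau\ge T-n$. Taking $n=T-\lceil v\rceil$ for $1\le v\le T$ gives

$$\Pr(V_\tau<v)\le\exp\Big(-\frac23\sum_{i=\lceil v\rceil}^T\frac1i\Big)\le(2v/T)^{2/3}.$$

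For $v<1$ we have $\Pr(V_\tau<v)\le\Pr(V_{T-1}<v)=e^{-1/v}$. Therefore

$$\mathbf E\log\frac T{V_\tau}\le\int_0^T\Pr(V_\tau<v)\frac{dv}v\le\log2+\frac32+\int_1^\infty\frac{e^{-w}}{w}\,dw<\frac52.\qquad\square$$

**Proposition 1. One affine layer with a mixture prior.** *For every reference VAE of rate $R$ and every $T\ge1$, there are a finite Gaussian mixture prior on $\mathbf R^T$, a posterior consisting of one affine IAF layer, and a map $f$, such that*

$$\mathcal L\ge\mathcal L_{\rm ref}-\log(4+R/T)-4 .$$

*Proof.* Set

$$\alpha=1-\frac1{R+4T}\ge\frac34,\qquad \delta=\frac1\alpha-1=\frac1{R+4T-1},\qquad s=e^{-4}.$$

*Codebook.* Independently draw Poisson arrivals $A_j$, codewords $y_j\sim\pi$, and numbers $h_{jt}\sim\mathcal N(0,1-s^2)$ for $1\le t<T$. Let $w_j=A_j^{-1/\alpha}$ and $S=\sum_jw_j$. Campbell's formula gives $\mathbf Ee^{-vS}=\exp(-\Gamma(1-\alpha)v^\alpha)$. So if $E$ is an independent standard exponential, $\Gamma(1-\alpha)(E/S)^\alpha$ is standard exponential too. Taking expected logarithms, with $\gamma$ Euler's constant and $\Gamma(1-\alpha)\le1/(1-\alpha)$,

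$$\mathbf E\log S=\tfrac1\alpha\log\Gamma(1-\alpha)+\gamma\delta\le(1+\delta)\log(R+4T)+\gamma\delta. \tag{1}$$

*Scores.* Let $X\sim p_{\mathcal D}$ and $\xi_1,\dots,\xi_T\sim\mathcal N(0,1)$ be independent of each other and of the codebook. With $h\sim\mathcal N(0,1-s^2)$, define

$$\lambda(\xi,h)=\frac{\mathcal N(\xi;h,s^2)}{\mathcal N(\xi;0,1)},\qquad m(\xi)=\mathbf E_h\,\lambda(\xi,h)^\alpha\le1,\qquad\kappa(x)=\int k_y(x)^\alpha\,\pi(dy).$$

We apply $\log\mathbf E_\nu e^F\ge\mathbf E_{\nu'}F-\mathrm{KL}(\nu'\|\nu)$ twice. First take $\nu'=r(\cdot|x)$. Then take $\nu'$ to be the law of $h$ given $\xi$ in the channel $\xi\sim\mathcal N(h,s^2)$, whose mutual information is $\log(1/s)=4$. This gives

$$\tfrac1\alpha\mathbf E\log\kappa(X)\ge\mathcal L_{\rm ref}-\delta R,\qquad\tfrac1\alpha\mathbf E\log m(\xi_t)\ge-4\delta. \tag{2}$$

Given $(X,\xi)$, consider the marks $b_j=k_{y_j}(X)^\alpha/\kappa(X)$ and $g_{jt}=\lambda(\xi_t,h_{jt})^\alpha/m(\xi_t)$. Multiplying the density of $h_{jt}$ by $g_{jt}$ gives a Gaussian whose standard deviation is at most $s/\sqrt\alpha$ times the original one. The Bhattacharyya coefficient of these two Gaussians is

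$$\mathbf E\sqrt{g_{jt}}\le(2s/\sqrt\alpha)^{1/2}<1/4 .$$

So Lemma 1 applies conditionally on $(X,\xi)$. With its stopping time $\tau$, put

$$F_j=\log\Big(\frac{w_j}S\,k_{y_j}(X)\prod_{t\le\tau}\lambda(\xi_t,h_{jt})\Big).$$

Then

$$\sup_jF_j=\frac1\alpha\Big(\log\kappa(X)+\sum_{t\le\tau}\log m(\xi_t)+\log V_\tau\Big)-\log S,$$

and all terms are integrable. Since $m\le1$, extending the sum to $t\le T-1$ only lowers it. By (1), (2) and Lemma 1,

$$\begin{aligned}\mathcal L_{\rm ref}-\mathbf E\sup_jF_j&\le\delta(R+4T-4+\gamma)+(1+\delta)\big(\log(4+R/T)+\tfrac52\big)\\&\le\log(4+R/T)+\frac72+\frac{\gamma-\frac12+\log(4+R)}{3+R}\\&<\log(4+R/T)+4.\end{aligned}$$

Fix a codebook for which this strict inequality holds. Since $F_1$ is integrable, monotone convergence gives an $n$ for which it still holds with $\max_{j\le n}F_j$. Let $J$ be the least maximizing index in $\{1,\dots,n\}$.

*Model.* Define the posterior by

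$$z_t=\xi_t\quad(t\le\tau),\qquad z_t=h_{Jt}+s\xi_t\quad(\tau<t<T),\qquad z_T=J+\eta\xi_T .$$

The event $\{t\le\tau\}$ is determined by $(X,\xi_{<t})$, and so is $J$ when $t>\tau$. This is therefore one affine IAF layer. Take the prior

$$p(z)=\sum_{j\le n}\frac{w_j}{w_1+\dots+w_n}\,\mathcal N(z_T;j,\eta^2)\prod_{t<T}\mathcal N(z_t;h_{jt},s^2),$$

and let $f(z)=y_j$ for the $j\le n$ nearest to $z_T$. Keeping only component $J$ of the prior gives

$$\frac{p(z)}{q(z|X)}\ge\frac{w_J}S\prod_{t\le\tau}\lambda(\xi_t,h_{Jt}).$$

As $\eta\to0$, dominated convergence gives $\mathbf E\log k_{f(z)}(X)\to\mathbf E\log k_{y_J}(X)$. Hence $\liminf_{\eta\to0}\mathcal L\ge\mathbf EF_J$, and a small $\eta$ suffices. $\square$

In particular, suppose the reference uses $d$ latent coordinates at $\rho$ nats each. One affine layer in the same dimension then loses at most $\log(4+\rho)+4$ nats in total, however large $d$ is.

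## 3. Limits of Affine Autoregressive Posteriors

We now construct data for which the exact posterior picks one of many bright pixels at random, revealing little about the others. We show that a Gaussian step cannot make such a choice all at once. The first two lemmas isolate the property of Gaussians that prevents it.

Write $d_H^2(\nu,\nu')=\int(\sqrt\nu-\sqrt{\nu'})^2$. For a density $\nu$ on $\mathbf R^d$, let $\Phi\nu$ be the density of $(Z_1+Z_2+Z_3-Z_4)/2$, where the $Z_i\sim\nu$ are independent. Every Gaussian is a fixed point of $\Phi$, whatever its mean and covariance. The use of a fourfold sum to enlarge a set is in the spirit of Bogolyubov's lemma in additive combinatorics.

**Lemma 2. Squaring the uncovered mass.** *For every Gaussian density $q$, every density $\nu$ and every $b>0$,*

$$q\{q>2b^4\,\Phi\nu\}\le512\;q\{q>b\nu\}^2,\qquad d_H(\nu,\Phi\nu)\le3\,d_H(\nu,q).$$

*Proof.* Since $\Phi$ commutes with affine maps, we may assume $q$ is standard. Let $B=\{q>b\nu\}$. Take $Z_i\sim q$ independent and set $Z=(Z_1+Z_2+Z_3-Z_4)/2$. Put $g_i(z)=\Pr(Z_i\in B\,|\,Z=z)$. From $\nu\ge b^{-1}q\mathbf 1_{B^c}$ and a union bound,

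$$\Phi\nu\ge b^{-4}q\cdot\Big(1-\sum_ig_i\Big).$$

Gaussian hypercontractivity (Nelson, 1973) says that $\|\mathbf E[F(Z')|Z]\|_3\le\|F\|_{3/2}$ for jointly Gaussian standard vectors $Z,Z'$ with cross-covariance $\pm\frac12I$. Thus $\|\sum_ig_i\|_3\le4q(B)^{2/3}$. Markov's inequality gives $q\{\sum_ig_i>1/2\}\le512\,q(B)^2$, which proves the first claim.

Squared Hellinger distance is subadditive over products and decreases under maps. So $d_H(q,\Phi\nu)=d_H(\Phi q,\Phi\nu)\le2d_H(q,\nu)$, and the triangle inequality proves the second claim. $\square$

The next lemma says that a large jump in information rarely occurs at a step that was unlikely to leave a bounded range. Its bound does not depend on $T$. The last part of the proof is the usual Hellinger process argument.

**Lemma 3. No unexpected jumps.** *Let $X$ take finitely many values, let $Z$ follow a $T$-step Gaussian posterior, and call their joint law $Q$. Let $U$ be a function of $X$. Write $q_t$ and $\nu_t$ for the densities of $Z_t$ given $(X,Z_{<t})$ and given $(U,Z_{<t})$, respectively. Let $\psi_0>0$ be a function of $X$, and put $\psi_t=\psi_{t-1}\,q_t(Z_t)/\nu_t(Z_t)$. For $a\ge1$ define*

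$$\sigma=\min\{t\ge0:|\log\psi_t|>a\},\qquad p_t=Q(\sigma=t\,|\,X,Z_{<t}),$$

*with $\min\emptyset=\infty$. Then for every $\eta>0$,*

$$Q\big(1\le\sigma\le T,\ p_\sigma\le\eta,\ \psi_\sigma>e^{13a}\big)\le512\,\eta\,Q(\sigma\le T)+20e^{-a}.$$

*Proof.* On $\{\sigma\ge t\}$, a draw with $q_t>e^{2a}\nu_t$ forces $\sigma=t$. So $q_t\{q_t>e^{2a}\nu_t\}\le p_t$ there, and Lemma 2 gives

$$Q\big(\sigma\ge t,\ p_t\le\eta,\ q_t(Z_t)>2e^{8a}\Phi\nu_t(Z_t)\big)\le512\,\eta\,\mathbf Ep_t .$$

These probabilities sum to at most $512\eta\,Q(\sigma\le T)$. Outside these events, the event in the statement implies $Z_\sigma\in B_\sigma$, where $B_t=\{\Phi\nu_t>e^{3a}\nu_t\}$. This is because it requires $q_\sigma(Z_\sigma)>e^{12a}\nu_\sigma(Z_\sigma)$.

Let $d_t=d_H^2(\nu_t,\Phi\nu_t)$. Both $B_t$ and $d_t$ are determined by $(U,Z_{<t})$, and

$$\nu_t(B_t)\le d_t/(e^{3a/2}-1)^2\le2e^{-3a}d_t .$$

Consequently

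$$Q\big(\exists t:\ Z_t\in B_t,\ d_1+\dots+d_t\le e^{2a}\big)\le2e^{-a}.$$

Finally,

$$\mathbf E[\psi_t^{-1/2}\,|\,X,Z_{<t}]=\psi_{t-1}^{-1/2}\big(1-\tfrac12d_H^2(q_t,\nu_t)\big).$$

Sum over $1\le t\le\sigma\wedge T$, where $|\log\psi_{t-1}|\le a$. This gives $\mathbf E\sum_{t\le\sigma\wedge T}d_H^2(q_t,\nu_t)\le2e^a$. By Lemma 2 and Markov's inequality, $\sum_{t\le\sigma\wedge T}d_t$ exceeds $e^{2a}$ with probability at most $18e^{-a}$. $\square$

**The data.** Fix an integer $L\ge1$ and let $N=\lceil e^L\rceil$. An image has $N$ pixels with values in $\{0,\dots,L-1\}$. Background pixels have law $P(\ell)\propto e^{-\ell}$, and one pixel, at the latent position $y$, is uniform:

$$k_y(x)=\frac1L\prod_{i\ne y}P(x_i),\qquad p_{\mathcal D}=\frac1N\sum_{y=1}^Nk_y. \tag{3}$$

Spreading the likelihood ratio over many scales in this way follows the converses for channel simulation (Braverman & Garg, 2014; Li & El Gamal, 2018). The reference VAE has the uniform prior and the exact posterior. Since $P(\ell)\ge e^{-\ell}/L$,

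$$\mathcal L_{\rm ref}=-H(X),\qquad R\le\mathrm{KL}(k_y\|P^{\otimes N})\le L/2,\qquad p_{\mathcal D}(X_y=\ell)\le2P(\ell). \tag{4}$$

Now fix any $T$-step Gaussian posterior, prior and map $f$, and put $Y=f(Z)$. We use three laws for $(X,Z)$, all with the same marginal $q(z)$:

- $Q$ is the law $p_{\mathcal D}(x)q(z|x)$.
- $Q_1$ keeps $(Z,X_Y)$ as under $Q$ and redraws the other pixels independently from $P$.
- $Q_0$ keeps $Z$ and redraws all pixels independently from $P$.

Let $\Delta=\mathrm{KL}(Q\|Q_1)$, which is finite because $X$ takes finitely many values. With entropies taken under $Q$, the chain rule gives

$$\mathcal L_{\rm ref}-\mathcal L=\mathrm{KL}(q(z)\|p(z))+\log L-H(X_Y|Z)+\Delta. \tag{5}$$

Matching the prior to the marginal removes the first term. To bound the rest we must show that $Z$ nearly determines the brightness $X_Y$. Define the martingales

$$W_t(y,\ell)=\frac{Q(Y=y,\ X_y=\ell\mid Z_{\le t})}{P(\ell)},\qquad0\le t\le T .$$

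They satisfy $\sum_{y,\ell}P(\ell)W_t(y,\ell)=1$, and $W_0(y,\ell)\le2$ by (4). Moreover

$$Q_1(X=x,\ Y=y\mid Z_{\le t})=W_t(y,x_y)\,P^{\otimes N}(x). \tag{6}$$

For $u\ge1$ let $\tau(y,\ell)=\min\{t:W_t(y,\ell)\ge e^{-3u}\}$. We abbreviate $W_t=W_t(Y,X_Y)$ and $\tau=\tau(Y,X_Y)$.

**Lemma 4. A choice cannot be made in one step.** *For every $u\ge1$,*

$$Q\big(\tau=\infty\ \text{ or }\ W_\tau>e^{41u}\big)\le C\sqrt{(1+\Delta)/u}.$$

*Proof.* Put $\epsilon=(1+\Delta)/u$. We may assume that $\epsilon$ is below a small absolute constant, so that $u\ge1/\epsilon$ is large.

Colour the pixels independently and uniformly with $K=\lceil1/\epsilon\rceil\le2u$ colours. The colouring $\chi$ is independent of $(X,Z)$ under all three laws, and we include it in every filtration. Let $c^*=\chi(Y)$, and let $U_c$ list the values of the pixels whose colour is not $c$.

We use the following likelihood ratio processes. Here $Q^c$ is the law with density $\phi^c_T$ with respect to $Q_0$.

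| Process | Density | Restricted to |
|---|---|---|
| $\phi_t$ | $dQ/dQ_0$ | $(X,Z_{\le t})$ |
| $\phi^c_t$ | $dQ/dQ_0$ | $(U_c,Z_{\le t})$ |
| $\psi_t^c=\phi_t/\phi_t^c$ | $dQ/dQ^c$ | $(X,Z_{\le t})$ |
| $D_t$ | $dQ/dQ_1$ | $(X,Y,Z_{\le t})$ |

Write $\theta_t(y)=Q(Y=y\mid X,Z_{\le t})$. By (6), $W_T=dQ_1/dQ_0$ and

$$D_t=\phi_t\,\theta_t(Y)/W_t. \tag{7}$$

*Step 1: typical behaviour.* We claim that the following hold outside an event $B$ with $Q(B)\le3\epsilon$.

- (a) $\phi_t,\ \phi_t^c,\ \psi_t^c,\ D_t,\ W_T\ge e^{-u}$ for all $t$ and $c$.
- (b) $D_t\le e^u$ and $\phi_t^{c^*}\le e^u$ for all $t$.
- (c) $\psi_t^c\le e^{2u}$ for all $t$ and all $c\ne c^*$.
- (d) $\phi_t\le e^{2u}$ for all $t<\tau$.

By Doob's maximal inequality, a process $d\mu/d\mu'$ ever falls below $1/v$ with $\mu$-probability at most $1/v$. It ever exceeds $v$ with $\mu'$-probability at most $1/v$. Hence each condition in (a), and the first in (b), fails with probability at most $e^{-u}$ under $Q$ or under $Q_1$.

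For the second condition in (b), note that given $Z$ and $\chi$, the vector $U_{c^*}$ has the same law under $Q_1$ and $Q_0$. Thus $Q_1(c^*=c,\ \max_t\phi^c_t>e^u)\le e^{-u}$.

For (c), the event $E_c=\{c^*\ne c,\ W_T>e^u\phi^c_T\}$ is determined by $(\chi,U_c,Z)$. So

$$Q(E_c)=\mathbf E_{Q_0}[\phi_T^c\mathbf 1_{E_c}]\le e^{-u}.$$

On $\{c^*\ne c\}\setminus E_c$ we have $Q_1\le e^uQ^c$. The $Q_1$-probability that $\max_t\psi^c_t>e^{2u}$ on this set is therefore at most $e^{-u}$.

For (d) we use the classical energy inequality. Let $S_t\in[0,1]$ be a supermartingale with constant $S_0$ and Doob decomposition $S_t=M_t-I_t$, where $I$ is predictable and nondecreasing with $I_0=0$. Then

$$\mathbf E(M_t-M_{t-1})^2\le\mathbf ES_t^2-\mathbf ES_{t-1}^2+2\,\mathbf E(I_t-I_{t-1}).$$

Summing gives $\mathbf EM_T^2\le\mathbf ES_T^2+2\mathbf EI_T\le2S_0$.

Apply this to each $S_t(y,\ell)=W_t(y,\ell)\mathbf 1\{t<\tau(y,\ell)\}$, with martingale part $M_t(y,\ell)$. Apply it also to $\sum_{y,\ell}P(\ell)S_t(y,\ell)$. Under $Q_0$, the process $\bar M_t=\sum_yM_t(y,X_y)$ is a martingale whose summands are independent given $Z$. Hence

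$$\mathbf E_{Q_0}\bar M_T^2\le\mathbf E\Big(\sum_{y,\ell}P(\ell)M_T(y,\ell)\Big)^2+\sum_{y,\ell}P(\ell)\,\mathbf EM_T(y,\ell)^2\le4 .$$

Let $\zeta$ be the first time that $\phi_t>e^{2u}$, so that $Q_0(\zeta\le T)\le e^{-2u}$. By (6) and Cauchy–Schwarz,

$$Q_1(\zeta<\tau)=\sum_t\mathbf E_{Q_0}\Big[\mathbf 1_{\zeta=t}\sum_yS_t(y,X_y)\Big]\le\mathbf E_{Q_0}\big[\mathbf 1_{\zeta\le T}\bar M_T\big]\le2e^{-u}.$$

Altogether, (a)–(d) hold outside $B=B'\cup B''$, where $Q(B')$ and $Q_1(B'')$ are at most $CKe^{-u}\le e^{-u/2}$. Data processing gives $Q(B'')\le(\Delta+\log2)/(u/2)\le2\epsilon$. This proves the claim.

*Step 2: an overshoot is a jump.* For fixed $\chi$ and $c$, Bayes' rule shows that $\psi^c_t$ is a process as in Lemma 3, with $U=U_c$. Take $a=3u$, and write $\sigma_c$ and $p_t^c$ for its exit time and conditional exit probabilities. Outside $B$, conditions (a) and (c) give $\sigma_c=\infty$ for every $c\ne c^*$.

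Let $O=B^c\cap\{W_\tau>e^{41u}\}$. On $B^c$ we have $\tau\le T$ by (a), and on $O$ we have $\tau\ge1$ because $W_0\le2$. On $O$, conditions (a) and (d) give $|\log\psi_t^{c^*}|\le3u$ for $t<\tau$. Conditions (a), (b) and identity (7) give

$$\psi_\tau^{c^*}\ge e^{-2u}W_\tau>e^{13a},\qquad\theta_{\tau-1}(Y)\le e^{2u}W_{\tau-1}\le e^{-u}.$$

So on $O$ the process of colour $c^*$ exits at time $\tau$, by a large jump.

*Step 3: the jump is unexpected.* An exit of colour $c$ requires $c^*=c$ or $B$. Therefore, on $O$,

$$p_\tau^{c^*}\le e^{-u}+\sum_{y\ne Y:\ \chi(y)=\chi(Y)}\theta_{\tau-1}(y)+\max_tQ(B\mid\chi,X,Z_{\le t}).$$

Read the sum as zero unless $1\le\tau\le T$. It has mean at most $1/K\le\epsilon$, because $Y$, $\tau$ and $\theta$ do not depend on $\chi$. By the inequalities of Markov and Doob, the last two terms are both at most $\sqrt\epsilon$ outside an event of probability $4\sqrt\epsilon$.

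Apply Lemma 3 with $\eta=3\sqrt\epsilon$, sum over colours, and average over $\chi$:

$$Q(O)\le4\sqrt\epsilon+1536\sqrt\epsilon\sum_cQ(\sigma_c\le T)+20Ke^{-3u}.$$

Since $\sum_cQ(\sigma_c\le T)\le1+KQ(B)\le7$, we obtain $Q(B)+Q(O)\le C\sqrt\epsilon$. $\square$

**Proposition 2. Lower bound for every prior and latent dimension.** *For the data and decoder family (3), every $T$-step Gaussian posterior, every prior and every map $f$ satisfy*

$$\mathcal L\le\mathcal L_{\rm ref}-\log(L/T)+C .$$

*Proof.* Fix $u\ge1$. Let $\ell_t(y)$ be the least $\ell$ with $\tau(y,\ell)=t$, when there is one. It is determined by $Z_{\le t}$. Consider the list

$$\Lambda_u(Z)=\bigcup_{t=0}^T\{\ell:\ \ell_t(Y)\le\ell\le\ell_t(Y)+45u\},$$

omitting undefined terms. It has at most $92Tu$ elements.

Fix $t$ and $y$, and condition on a value of $Z_{\le t}$ for which $\ell_0=\ell_t(y)$ is defined. The probability that $Y=y$, $\tau=t$, $W_t\le e^{41u}$ and $X_y>\ell_0+45u$ is at most

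$$\begin{aligned}e^{41u}\sum_{\ell>\ell_0+45u}P(\ell)&\le2e^{-4u}P(\ell_0)\\&\le2e^{-u}P(\ell_0)W_t(y,\ell_0)\\&\le2e^{-u}\,Q(Y=y,\ \tau=t\mid Z_{\le t}).\end{aligned}$$

Take expectations, sum over $t$ and $y$, and use Lemma 4. This gives

$$Q\big(X_Y\notin\Lambda_u(Z)\big)\le C\sqrt{(1+\Delta)/u}.$$

Let $u_j=4^j(1+\Delta)$, and let $J$ be the least $j\ge0$ with $X_Y\in\Lambda_{u_j}(Z)$. Then $Q(J>j)\le C2^{-j}$, so $\mathbf EJ$ and $H(J)$ are bounded by absolute constants. Hence

$$H(X_Y|Z)\le H(J)+\mathbf E\log(92Tu_J)\le\log T+\log(1+\Delta)+C .$$

Substitute this into (5) and use $\Delta\ge\log(1+\Delta)$. $\square$

*Proof of the Theorem.* The upper bound is Proposition 1. For $R\ge T$, apply Proposition 2 with $L=\lfloor2R\rfloor\ge R$. By (4) the reference has rate at most $R$, and $\log(L/T)\ge\log(1+R/T)-\log2$. For $R<T$ it suffices that $\mathrm{Gap}(R,T)\ge0$, which a reference with a single latent value shows. $\square$

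## 4. Reversing the Variable Order

Proposition 2 applies to arbitrarily many affine IAF layers in a shared order. It fails as soon as the order may be reversed. We check this with a known device: write into an auxiliary coordinate, then cancel the original one (Huang et al., 2020; Koehler et al., 2021).

**Proposition 3. Two opposite coupling layers close the gap.** *Suppose $x$ and $y$ range over finite sets, and $\pi$ and $r$ are positive, as in (3). Then $\mathcal L$ can be made arbitrarily close to $\mathcal L_{\rm ref}$ with a standard Gaussian prior on $\mathbf R^2$ and a posterior made of two affine coupling layers.*

*Proof.* Let $\varphi$ be the standard normal density. Split $\mathbf R$ into intervals $I_y$ of Gaussian measure $\pi(y)$, and set $f(z)=y$ when $z_2\in I_y$.

Fix $x$, and let $\rho=r(y|x)/\pi(y)$ on $I_y$. Let $F$ be the increasing map that carries $\varphi$ to $\rho\varphi$, and let $G=F^{-1}$. Its derivative is $G'(v)=\rho(v)\varphi(v)/\varphi(G(v))$, and we use this formula at the endpoints of the intervals too. In each tail, the Gaussian tail probabilities at $v$ and $G(v)$ have a constant ratio, so $G'\to1$ by Mills' ratio. Hence $G'$ is bounded above and away from zero.

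For independent standard normal $\xi_1,\xi_2$, take the two layers

$$z_2=F(\xi_1)+\eta\xi_2,\qquad z_1=\frac{\xi_1-G(z_2)}{\eta\,G'(z_2)}.$$

Then $q(z|x)=\varphi(\xi_1)\varphi(\xi_2)G'(z_2)$. As $\eta\to0$, we have $(z_1,z_2)\to(-\xi_2,F(\xi_1))$ almost surely, and so $q(z|x)/p(z)\to\rho(F(\xi_1))$. Also $|z|$ grows at most linearly in $|\xi|$, uniformly for $\eta\le1$. Since $F(\xi_1)$ falls in $I_y$ with probability $r(y|x)$, dominated convergence gives $\mathcal L\to\mathcal L_{\rm ref}$. $\square$

## 5. Discussion and Future Work

With a free prior, the worst-case cost of an affine autoregressive posterior is governed by the rate per autoregressive step. Wider blocks, full covariances and further layers in the same order improve it by at most a constant. For $T=1$, this means that Gaussian posteriors of any dimension do no better in the worst case than vector quantization, up to a constant. Adding steps removes the loss at a logarithmic pace, while a single reversal of the order removes it entirely for finite models.

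These results concern expressiveness and do not bound network size or training time. The constant in Proposition 2 is large and has not been optimized, and for $T\ge R$ the theorem says only that the loss is bounded. The upper bound holds for every decoder family satisfying our assumptions, whereas the lower bound uses the particular family (3). The corresponding tradeoff for other fixed families, and the analogue of Lemma 2 for non-Gaussian base noise, are left for future work.
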